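# The Inefficiency Exponent of Bayesian Adaptive Tolls on a Family of Parallel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Amin and Ozdaglar showed that marginal cost tolls computed from a Bayesian belief lead to the socially optimal load. They assume that latency functions which are indistinguishable at a load also have equal derivatives there. We determine what remains without this assumption on a family of networks with $m$ parallel resources. Each resource has one of two crossing affine latencies, drawn independently from a balanced prior, and the demand per resource lies in an explicit interval around the crossing load. Noise is Gaussian, tolls are updated fully, and loads are updated with a constant step size. The dynamics can have fixed points that are suboptimal by a constant factor. We identify an exponent $\kappa\in[0,1)$, defined by a two-dimensional random linear recursion, that governs the limit actually reached. Start from bounded positive loads, not all at the crossing point. With probability tending to one, at most $m^{\kappa+o(1)}$ resources are never learned, and the relative excess cost is at most $m^{\kappa-1+o(1)}$. We prove matching lower bounds whenever $\kappa>0$. For every step size, $\kappa$ tends to one as the noise grows.

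**Keywords:** Bayesian learning, Congestion games, Adaptive tolls, Incomplete learning

## 1. Introduction

### 1.1. Learning dynamics

Non-atomic agents split a demand $dm$ among parallel resources $E=\{1,\dots,m\}$, where $m\ge2$. The feasible loads form the set $X=\{x\ge0:\sum_e x_e=dm\}$. For a parameter $s\in S=\{-1,1\}^m$, resource $e$ has latency
$$\ell^s_e(x_e)=2+(1+\beta s_e)(x_e-1).$$
The two possible latencies of a resource cross at load $1$. The true parameter $s^*$ is unknown. In step $k$, the costs $y_e^k=\ell_e^{s^*}(x_e^k)+\sigma\xi_e^k$ are observed, where the $\xi_e^k$ are independent standard normal variables, independent of $s^*$. We write $\phi^s(y|x)$ for the density of the cost vector.

The social cost is $\mathcal C^s(x)=\sum_e x_e\ell_e^s(x_e)$. Let $g(\theta)$ minimize its expectation under the belief $\theta$, and let $x^{opt*}$ minimize $\mathcal C^{s^*}$. We study the dynamics
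$$\theta^{k+1}(s)\propto\theta^k(s)\,\phi^s(y^k|x^k),\tag{1a}$$
$$x^{k+1}=(1-a)x^k+a\,g(\theta^{k+1}).\tag{1b}$$
This is the tolling mechanism of Wu et al. (2020, Section 4) with load step size $a$ and toll step size $1$, because marginal cost tolls for $\theta$ make $g(\theta)$ the equilibrium load. We assume the following throughout.

**(B1)** *The numbers $\beta\in(0,1)$, $\sigma>0$, $a\in(0,1]$ and $d$ do not depend on $m$, and $\frac1{1+\beta}<2d-1<\frac1{1-\beta}$.*

**(B2)** *The parameter $s^*$ is drawn from $\theta^1$. Its coordinates are independent, their means lie in $[-\frac12,\frac12]$, and the average of these means tends to $0$ as $m\to\infty$.*

**(B3)** *The initial load is deterministic, $0<x_e^1\le 2d$ for all $e$, and $x^1\ne(1,\dots,1)$.*

For example, one may take $d=1$, the uniform prior, and an arbitrarily small perturbation of the even split. Every resource is utilized in every step.

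### 1.2. Our contributions and related literature

Proposition 10 of Wu et al. (2020) gives convergence to $x^{opt*}$ under their assumption (A6), which requires parameters that are indistinguishable at a load to have equal latency derivatives there. For $a<1$, our model satisfies every hypothesis of that proposition except (A6). Their remaining results identify the limit as a fixed point, and here a fixed point can be suboptimal by a constant factor.

We find the size of the loss that actually occurs. Theorem 4 shows that the relative excess cost is $m^{\kappa-1+o(1)}$ whenever an explicit exponent $\kappa<1$ is positive. The upper bound also holds when $\kappa=0$. This has two consequences for the family above.

- The fixed point analysis can be improved by a power of $m$. The mechanism is asymptotically optimal without (A6) and without any exploration.
- When $\kappa>0$, it cannot be improved by a larger power. The probability of reaching $x^{opt*}$ tends to zero. Moreover, no single polynomial rate is valid for all noise levels.

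The cause is the shared demand constraint. Whatever is learned about one resource shifts the loads of all others by an amount of order $1/m$, and each resource occasionally amplifies such a shift enormously. These events sustain one another when more than about $m^\kappa$ resources are unlearned. With fewer, they die out.

Convergence to an uninformative action is classical for a scalar belief: see McLennan (1984), Smith and Sørensen (2000), and especially Harrison et al. (2012), who study two crossing demand curves. Kaji et al. (2026) prove almost sure failure of learning for smooth decision rules in a scalar Gaussian regression. In games, Wu et al. (2022) give sufficient conditions for local stability and for complete learning. Both require beliefs that predict correctly near the fixed point, which fails at our suboptimal fixed points. Macault et al. (2022) obtain learning in routing games from random demand, whereas our demand is constant. To our knowledge, no earlier work determines how the unlearned part of such a system scales with its size.

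The exponent $\kappa$ is a critical moment of the kind introduced by Kesten (1973). Amplification of weak signals by globally coupled random multipliers has been studied in physics, numerically and by asymptotic calculation (Teramae and Kuramoto, 2001; Takeuchi et al., 2011; Velasco et al., 2021). Our upper bound borrows the compression argument of Littlestone and Warmuth (1986) and Calafiore and Campi (2006).

## 2. Main Result and Fixed Point Properties

The letters $c,C$ denote positive constants that do not depend on $m$ or $k$ and may change from line to line. "With high probability" (w.h.p.) means with probability tending to $1$ as $m\to\infty$. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $y^1,\dots,y^{k-1}$.

The belief remains a product measure. Put
$$z_e^k=\mathbb E_k s_e^*,\qquad u_e^k=x_e^k-1,\qquad w_e^k=g_e(\theta^k)-1,\qquad v_e^k=(w_e^k,u_e^k).$$
The expected marginal social cost of $e$ is $2+(1+\beta z_e^k)(2x_e-1)$. Equating these costs gives
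$$w_e^k=\frac{\beta(\zeta^k-z_e^k)}{2(1+\beta z_e^k)},\qquad 1+\beta\zeta^k=(2d-1)\Big(\frac1m\sum_e\frac1{1+\beta z_e^k}\Big)^{-1}.\tag{2}$$
This solution is feasible, since all its loads exceed $1/2$. With $L_e^k=\operatorname{artanh}z_e^k$ and $\delta_e^k=\beta u_e^k/\sigma$, the dynamics becomes
$$L_e^{k+1}=L_e^k+(\delta_e^k)^2s_e^*+\delta_e^k\xi_e^k,\qquad u_e^{k+1}=(1-a)u_e^k+aw_e^{k+1}.\tag{3}$$
All of $u_e^k,w_e^k,\delta_e^k$ are bounded in absolute value by a constant. Under $\mathbb P_k$, the variables $z_e^{k+1}$ are independent across $e$.

Define $\zeta_0$ by $1+\beta\zeta_0=(2d-1)(1-\beta^2)$. The condition on $d$ in **(B1)** says exactly that $|\zeta_0|<1$.

The bounded martingales $z_e^k$ converge almost surely. By (2) and (3), so do $\zeta^k$ and $x^k$. We mark limits with a bar.

**Definition 1 (Unresolved resources and excess cost)** *The set of unresolved resources is $U=\{e:|\bar z_e|<1\}$. The relative excess cost is $\rho=\mathcal C^{s^*}(\bar x)/\mathcal C^{s^*}(x^{opt*})-1$.*

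**Proposition 2** *Almost surely, $\bar z_e=s_e^*$ for $e\notin U$, while $\bar x_e=1$ and $\bar z_e=\bar\zeta$ for $e\in U$. With high probability, $c|U|/m\le\rho\le C|U|/m$.*

**Proof** The first claim holds because $\bar z_e$ is a conditional expectation of $s_e^*$. If $\bar u_e\ne0$, then (3) and the martingale strong law give $|L_e^k|\to\infty$. Hence $\bar w_e=\bar u_e=0$ on $U$.

The load $x^{opt*}$ is given by (2) with $z=s^*$. The corresponding value $\zeta^*$ tends to $\zeta_0$ in probability, and $|\zeta^*-\bar\zeta|\le C|U|/m$. Since the optimum is interior,
$$\mathcal C^{s^*}(\bar x)-\mathcal C^{s^*}(x^{opt*})=\sum_e(1+\beta s_e^*)(\bar x_e-x_e^{opt*})^2.$$
With high probability, each term with $e\in U$ lies between two positive constants. The other terms sum to at most $C|U|^2/m$. Finally, $\mathcal C^{s^*}(x^{opt*})$ is of order $m$. ∎

The fixed point conditions alone do not make $U$ small. For $d=1$, the uniform belief and the even split form a fixed point with $U=E$. The displayed identity shows that its relative excess cost tends in probability to $\beta^2/(8-\beta^2)$.

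To describe the limit that is reached, we linearize one resource around $z_e=\zeta$ and $u_e=0$:
$$w_{t+1}=w_t-\varepsilon\xi_tu_t+\lambda_t,\qquad u_{t+1}=(1-a)u_t+aw_{t+1}.\tag{4}$$
Here the $\xi_t$ are independent standard normal variables, the inputs $\lambda_t$ represent movements of $\zeta^k$, and
$$\varepsilon=\varepsilon(\zeta)=\frac{\beta^2(1-\zeta^2)}{2\sigma(1+\beta\zeta)}.$$

**Definition 3 (Response exponent)** *Let $R_t$ be the value of $u_t$ in (4) when $\lambda\equiv0$ and $(w_0,u_0)=(1,a)$. Define*
$$\kappa(a,\varepsilon)=\sup\Big\{p\ge0:\ \sup_t\mathbb E|R_t|^p<\infty\Big\}.$$

**Theorem 4** *Assume **(B1)–(B3)**, and let $\kappa=\kappa(a,\varepsilon(\zeta_0))$. For every $\eta>0$, with high probability,*
$$|U|\le m^{\kappa+\eta}\quad\text{and}\quad\rho\le m^{\kappa-1+\eta}.$$
*If $\kappa>0$, then with high probability also*
$$|U|\ge m^{\kappa-\eta}\quad\text{and}\quad\rho\ge m^{\kappa-1-\eta}.$$

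**Proposition 5** *For every $a\in(0,1]$: **(i)** $\kappa(a,\varepsilon)<1$ for all $\varepsilon>0$. **(ii)** $\kappa(a,\varepsilon)\to1$ as $\varepsilon\to0$. **(iii)** $\kappa(a,\varepsilon)=0$ if $a\varepsilon\ge2$. Moreover, **(iv)** $\kappa(1,\varepsilon)$ is the largest $p\ge0$ with $\mathbb E|1+\varepsilon\xi|^p=1$, and it takes every value in $[0,1)$.*

For instance, when $d=a=1$, the exponent is the largest root of $\mathbb E|1+\beta^2\xi/(2\sigma)|^\kappa=1$.

By Proposition 2, it suffices to bound $|U|$. Section 3 analyzes (4). Section 4 excludes limits with many unresolved resources. Section 5 shows that learning stops before their number falls much below $m^\kappa$.

We first record some estimates. Let $V_e^k=1-(z_e^k)^2$ be the posterior variance, and put $Y^k=\sum_eV_e^k$ and $\Delta^k=|\zeta^{k+1}-\zeta^k|$.

**Lemma 6**

*(i) $\mathbb E_k\Delta^k\le\frac Cm\sum_e|u_e^k|V_e^k$.*

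*(ii) $Y^k$ is a supermartingale, $\mathbb E_kY^{k+1}\ge cY^k$, and $\operatorname{Var}_kY^{k+1}\le4\mathbb E_k(Y^k-Y^{k+1})$.*

*(iii) For $0<p\le1$, $\ \mathbb E_k(V_e^{k+1})^{p/2}\le(V_e^k)^{p/2}\exp(-p(\delta_e^k)^2/2)$.*

*(iv) With high probability, $|\zeta^k-\zeta_0|\le CY^k/m+o(1)$ simultaneously for all $k$.*

*(v) For $k\ge2$, $\ (u_e^{k-1})^2+(u_e^k)^2\ge c|v_e^k|^2$.*

**Proof** As functions of $L$, we have $dz/dL=V$ and $|d\log V/dL|\le2$. Thus (3) gives $\mathbb E_k|z_e^{k+1}-z_e^k|\le C|u_e^k|V_e^k$ and $\mathbb E_kV_e^{k+1}\ge cV_e^k$. Part (i) follows because $|\partial\zeta/\partial z_e|\le C/m$. For the rest of (ii), use conditional independence and
$$\operatorname{Var}_kV_e^{k+1}\le4\operatorname{Var}_kz_e^{k+1}=4\mathbb E_k(V_e^k-V_e^{k+1}).$$

Let $\phi_\pm$ be the two possible densities of $y_e^k$. Bayes' rule gives
$$\mathbb E_k\sqrt{V_e^{k+1}}=\sqrt{V_e^k}\int\sqrt{\phi_+\phi_-}=\sqrt{V_e^k}\exp(-(\delta_e^k)^2/2),$$
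and Jensen's inequality gives (iii).

For (iv), note that $\frac1{1+\beta z}=\frac{1-\beta z}{1-\beta^2}+O(1-z^2)$. The martingale $\frac1m\sum_ez_e^k$ starts at $o(1)$ and has variance at most $1/m$. Apply Doob's inequality and (2). Part (v) follows from $aw_e^k=u_e^k-(1-a)u_e^{k-1}$. ∎

## 3. Response of a single resource

Write (4) as $v_{t+1}=A(\xi_t)v_t+\lambda_t\iota$, where $\iota=(1,a)$. Let $\Pi_t=A(\xi_{t-1})\cdots A(\xi_0)$, with $\Pi_0$ the identity.

For deterministic inputs and $0\le j<t$, the variable $u_t$ is affine in $\xi_j$. Its slope is $-\varepsilon u_jR'_{t-j-1}$, where $R'$ is the copy of $R$ built from the noise after time $j$. Shifting a centered normal variable stochastically increases its absolute value. Taking $j=0$, we conclude that
$$|u_t|\ \text{ stochastically dominates }\ |u_0|\,|\varepsilon\xi R_{t-1}|,\tag{5}$$
where $\xi$ is an independent standard normal variable. In particular,
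$$\mathbb E|R_t|^p\ge\mathbb E|a\varepsilon\xi|^p\;\mathbb E|R_{t-1}|^p.\tag{6}$$

**Lemma 7** *(i) If $q>\kappa(a,\varepsilon_1)$, there are an integer $B\ge1$ and a number $K>1$ such that*
$$\mathbb P\big(|u_{jB}|>K^j|u_0|\big)\ge K^{-qj}\qquad(j\ge1).$$
*This holds for all $\varepsilon$ in a neighborhood of $\varepsilon_1$, all deterministic inputs, and all initial states with $u_0\neq0$.*

*(ii) If $0<p<\kappa(a,\varepsilon)$, then $\mathbb E\|\Pi_B\|^p\le1/2$ for some $B\ge1$.*

**Proof** (i) Take $\varepsilon=\varepsilon_1$. Suppose that $\mathbb P(|\varepsilon\xi R_{B-1}|>K)\le K^{-q}$ for all $B\ge1$ and $K>1$. Then every moment of $R_t$ of order less than $q$ is bounded in $t$, contrary to $q>\kappa$. So the reverse strict inequality holds for some $B$ and $K$. By Fatou's lemma it persists for nearby $\varepsilon$. Apply (5) to $j$ successive blocks of length $B$.

(ii) We first show that
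$$\mathbb E\|\Pi_t\|^p\le C\,\mathbb E|R_{t+1}|^p.\tag{7}$$
For $a=1$, we have $A(\xi_0)v=(w-\varepsilon\xi_0u)\iota$, so the left side is at most $C\mathbb E|R_{t-1}|^p$. Then (6) gives (7). For $a<1$, the vectors $A(\xi)\iota=(1-a\varepsilon\xi)\iota+(0,a(1-a))$ fill a line that misses the origin. By compactness, $\mathbb E|MA(\xi)\iota|^p\ge c\|M\|^p$ for every matrix $M$. Also, $|\Pi_{t+1}\iota|\le C(|R_t|+|R_{t+1}|)$. Again (6) gives (7).

Suppose that (ii) fails. By (7), $\mathbb E|R_t|^p$ is bounded below. Some higher moment is bounded above, so there is $c_1>0$ with $\mathbb P(|R_t|\ge c_1)\ge c_1$ for all $t$.

The slope of $R_t$ in $\xi_j$ is $-\varepsilon R_jR'_{t-j-1}$, and its two random factors are independent. Given $|\xi_j|$ and the other noise variables, at least one sign of $\xi_j$ makes $|R_t|\ge\varepsilon|R_jR'_{t-j-1}\xi_j|$. Hence, for every $K>0$ and $j<t$,
$$\mathbb P\big(|\xi_j|\ge K,\ |R_t|\ge\varepsilon c_1^2K\big)\ge\tfrac12c_1^2\,\mathbb P(|\xi|\ge K).$$
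Average over $j<t$. Since $\frac1t\sum_{j<t}\mathbf 1\{|\xi_j|\ge K\}$ converges in $L^1$ to $\mathbb P(|\xi|\ge K)$, we obtain
$$\liminf_t\mathbb P(|R_t|\ge\varepsilon c_1^2K)\ge c_1^2/2.$$
As $K$ is arbitrary, this contradicts the boundedness of $\mathbb E|R_t|^p$. ∎

**Proof of Proposition 5** Take $\lambda\equiv0$.

(i) The sequence $w_t$ is a martingale with conditionally normal increments. If $v_0\ne0$, then $u_0\ne0$ or $u_1=aw_0\neq0$. Strict Jensen's inequality therefore gives $\mathbb E|w_2|>|w_0|$. By continuity and compactness of the unit circle, there are $p<1$ and $c>0$ such that, for all $v_0$,
$$\mathbb E|w_2|^p\ge|w_0|^p+c|v_0|^p\ge(1+c)|w_0|^p.$$
For $v_0=\iota$, it follows that $\mathbb E|w_{2t}|^p\to\infty$. Since $aw_t=R_t-(1-a)R_{t-1}$, we get $\kappa\le p$.

(ii) Fix $p\in(0,1)$. Put $\mu=(1-p)/2$, $\mu'=(1-a)^2\mu$, $b=u-w$, and $F(v)=(w^2+\mu b^2)^{p/2}$. Suppose $F(v)=1$, and let $Z=w^2+\mu'b^2\le1$. Then
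$$F(A(\xi)v)^{2/p}=Z-2\varepsilon\xi u(w-\mu'b)+\varepsilon^2\xi^2u^2(1+\mu').$$
Uniformly for $b$ near $0$, Taylor's formula gives
$$\mathbb EF(A(\xi)v)=Z^{p/2}\Big[1+\frac p2\varepsilon^2u^2\Big(\frac{1+\mu'}Z-\frac{(2-p)(w-\mu'b)^2}{Z^2}\Big)\Big]+O(\varepsilon^3).$$
At $b=0$, we have $u^2=Z=1$ and the inner parenthesis is at most $-(1-p)/2$. So the expectation is at most $1$ on a fixed neighborhood of $b=0$, for all small $\varepsilon$. Outside this neighborhood $Z\le1-c$, and Jensen's inequality gives the same bound for small $\varepsilon$. By homogeneity, $\mathbb EF(v_t)$ is bounded, so $\kappa\ge p$.

(iii) Since $\mathbb E\log|\xi|>-\log2$, we have $\mathbb E|a\varepsilon\xi|^p>1$ for all $p>0$. Apply (6).

(iv) For $a=1$, $R_t=\prod_{j<t}(1-\varepsilon\xi_j)$. The function $p\mapsto\mathbb E|1+\varepsilon\xi|^p$ is strictly convex, equals $1$ at $0$, and tends to infinity. This gives the formula. For fixed $p\in(0,1)$, this expectation is continuous in $\varepsilon$, is below $1$ for small $\varepsilon$, and is unbounded. Together with (iii), this gives the range. ∎

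## 4. Instability of large unresolved sets

Near a fixed point, all unresolved resources receive the same inputs $\lambda_t$. These inputs depend on the noise of the whole network. We avoid analyzing this dependence by showing that no input sequence can keep many resources near the crossing load, even if it is chosen with knowledge of all the noise.

**Lemma 8** *Let $\mathcal K_1,\dots,\mathcal K_n$ be independent random closed convex subsets of $\mathbb R^T$, with $n\ge T$. Suppose $\mathbb P(\lambda\in\mathcal K_i)\le1-\pi$ for every $i$ and every fixed $\lambda$. Then*
$$\mathbb P\Big(\bigcap_i\mathcal K_i\ne\emptyset\Big)\le(n+1)^T(1-\pi)^{n-T}.$$

**Proof** Suppose the intersection is nonempty, and let $\lambda^*$ be its point of least norm. Apply Helly's theorem to the sets $\mathcal K_i$ and the open ball of radius $|\lambda^*|$ about the origin. It shows that $\lambda^*$ is the least-norm point of the intersection of at most $T$ of the sets. If $\lambda^*=0$, the empty subfamily suffices.

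There are at most $(n+1)^T$ such subfamilies. The point determined by a fixed subfamily is independent of the remaining sets, so it belongs to all of them with probability at most $(1-\pi)^{n-T}$. ∎

**Proposition 9** *Let $|\zeta_1|<1$ and $p>\kappa(a,\varepsilon(\zeta_1))$. There is an open interval $I\ni\zeta_1$ such that, for all sufficiently large $m$,*
$$\mathbb P(\bar\zeta\in I,\ |U|\ge m^p)=0.$$

**Proof** In this proof, all probabilities are also conditioned on $s^*$. Choose $q>\kappa(a,\varepsilon(\zeta_1))$ and $\eta>0$ with $q(1+\eta)<p$. Take $B,K$ from Lemma 7(i). Choose $I$, with closure in $(-1,1)$, so that this lemma applies to $\varepsilon(\zeta)$ for all $\zeta\in I$. Let $j$ be the least integer with $K^j\ge3m^{1+\eta}$, and put
$$T=jB=O(\log m),\qquad\pi=K^{-qj}\ge cm^{-q(1+\eta)}.$$

Fix $U_0\subseteq E$ with $|U_0|\ge m^p$, and let $M^k=\max_{e\in U_0}|u_e^k|$. Call step $k$ *near* if $\zeta^k\in I$ and $|v_e^k|\le r$ for all $e\in U_0$. The small radius $r$ will be chosen in terms of $m$. By (2), at a near step the means $z_e^k$ with $e\in U_0$ lie in a compact subset of $(-1,1)$ that does not depend on $m$.

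If $U=U_0$ and $\bar\zeta\in I$, then all late steps are near. We show that this has probability zero.

*Step 1: One resource disturbs all the others.* By (2), each $w_f$ is strictly monotone in each $z_e$. The derivative has absolute value at least $c/m$, and at least $c$ when $f=e$. Consequently, **(B3)** and induction show that almost surely $u_f^k\ne0$ for all $f$ and all $k\ge2$.

Let $k\ge2$, let $e\in U_0$ attain $M^k$, and condition on the step-$k$ noise of the other resources. Then $L_e^{k+1}$ is normal with standard deviation $\beta M^k/\sigma$. For $t>0$, each event below confines it to an interval of length $CtM^k$. Hence, for $f\in U_0$,
$$\mathbb P_k\big(k+1\text{ near},\ |u_f^{k+1}|\le tM^k/m\big)\le Ct,\tag{8}$$
$$\mathbb P_k\big(k+1\text{ near},\ M^{k+1}\le tM^k\big)\le Ct.\tag{9}$$

*Step 2: Some resource amplifies the disturbance.* Let $\mathcal B_k$ be the event that all steps $i\in[k,k+T+1]$ are near and satisfy $M^i<2M^k$. We claim that
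$$\mathbb P_k(\mathcal B_k)\le Cm^{-\eta}.\tag{10}$$
Let $U_1=\{f\in U_0:|u_f^{k+1}|>m^{-1-\eta}M^k\}$. By (8) and Markov's inequality, the probability that $k+1$ is near and $|U_1|<|U_0|/2$ is at most $Cm^{-\eta}$.

Now condition on a history for which $k+1$ is near and $|U_1|\ge m^p/2$. Write $\zeta=\zeta^{k+1}$. For $f\in U_1$ and $\lambda\in\mathbb R^T$, run (4) for $T$ steps from $v_f^{k+1}$, with parameter $\varepsilon(\zeta)$, inputs $\lambda$, and noise $\xi_f^{k+1},\dots,\xi_f^{k+T}$. Let $\hat u_f(\lambda)$ be the final value of $u$. It is affine in $\lambda$.

The sets $\mathcal K_f=\{\lambda:|\hat u_f(\lambda)|\le3M^k\}$ are independent, closed and convex. By Lemmas 7(i) and 8, they have a common point with probability at most
$$(m+1)^T\exp\big(-\pi(m^p/2-T)\big)\le m^{-\eta}.$$
Also, except with probability $m^{-\eta}$, all the noise variables just used have absolute value at most $m$.

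It remains to show that this noise bound and $\mathcal B_k$ produce a common point. Write $O_m$ for bounds whose constants may depend on $m$ but not on $r$. For $f\in U_1$ and $k+1\le i\le k+T+1$, Lemma 6(v) and (2) give $z_f^i-\zeta^i=O(M^k)$. By (3), the increments of $z_f^i$ in this window are $O_m(M^k)$. Thus all these $z_f^i$ and $\zeta^i$ lie within $O_m(M^k)$ of $\zeta$. Expanding (2) and (3) gives, for $k+1\le i\le k+T$,
$$w_f^{i+1}=w_f^i-\varepsilon(\zeta)\xi_f^iu_f^i+\frac{\beta(\zeta^{i+1}-\zeta^i)}{2(1+\beta\zeta)}+O_m\big((M^k)^2\big).$$
The third term does not depend on $f$. Take these terms as the inputs $\lambda$. Then $\hat u_f(\lambda)-u_f^{k+T+1}=O_m((M^k)^2)$. Since $M^k\le r$, this error is at most $M^k$ in absolute value when $r$ is small enough. Hence $\lambda\in\mathcal K_f$ for every $f\in U_1$, which proves (10).

*Step 3: Iteration.* Start from any fixed step $k_0\ge2$ and divide time into blocks. A block that starts at a near step $k$ ends at the first $i>k$ such that $i$ is not near, or $M^i\ge2M^k$, or $i=k+T+1$. Its *gain* is $\log(M^i/M^k)$ on $\mathcal B_k$, and $\log2$ otherwise. After a step that is not near, define all later gains to be $\log2$.

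By (9), the decrease of $\log M^i$ between consecutive near steps has a uniformly exponential tail. Each gain therefore has conditional second moment at most $CT^2$. By (10) and the Cauchy–Schwarz inequality, its conditional mean is at least
$$\log2-CTm^{-\eta/2}\ge\tfrac12$$
for large $m$. The martingale strong law shows that the gains sum to $+\infty$ almost surely.

If all steps from $k_0$ on were near, then $\log M^k$ would increase over each block by at least the gain. This contradicts $M^k\le r$. A union over $k_0$ and $U_0$ completes the proof. ∎

**Proof of the upper bound in Theorem 4** Work on the event of Lemma 6(iv), and suppose $U\neq\emptyset$. By Proposition 2, $|\bar\zeta|<1$ and
$$|\bar\zeta-\zeta_0|\le C(1-\bar\zeta^2)|U|/m+o(1).\tag{11}$$
Since $|U|\le m$, this confines $\bar\zeta$ to a fixed compact subset of $(-1,1)$ for large $m$. By Proposition 5(i), we can cover this subset with finitely many intervals from Proposition 9, each with an exponent $p<1$. Thus $|U|=o(m)$, and (11) gives $\bar\zeta=\zeta_0+o(1)$. Now apply Proposition 9 with $\zeta_1=\zeta_0$ and $p=\kappa+\eta$. ∎

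## 5. Persistence of small unresolved sets

Assume $\kappa>0$, and fix $0<p'<p<\kappa$. We prove that, with high probability,
$$|U|\ge c\,m^{p'}/\log^2m.\tag{12}$$
Since $p'<\kappa$ is arbitrary, this gives the lower bound in Theorem 4. Local stability would not be enough for (12), because the process could pass through the stable range without stopping.

Take $\varepsilon=\varepsilon(\zeta_0)$ and $B$ from Lemma 7(ii), and define $F(v)=\sum_{t=0}^{B-1}\mathbb E|\Pi_tv|^p$. Since $p<1$,
$$|v|^p\le F(v)\le C|v|^p,\qquad|F(v)-F(v')|\le C|v-v'|^p,\qquad\mathbb EF(A(\xi)v)\le F(v)-\tfrac12|v|^p.\tag{13}$$
For a small constant $r_0$, let $\psi(v)=(r_0^p-F(v))_+$. We say that resource $e$ is *held* at step $k$ if $\psi(v_e^k)>0$.

Let $\tilde v_e^{k+1}$ be the value of $v_e^{k+1}$ obtained from (2) and (3) when $\zeta^{k+1}$ is replaced by $\zeta^k$. Put $D_e^k=\psi(\tilde v_e^{k+1})-\psi(v_e^k)$ if $e$ is held at step $k$, and $D_e^k=0$ otherwise. Under $\mathbb P_k$, these variables are independent across $e$.

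**Lemma 10** *For sufficiently small $r_0$, the following holds. If $|\zeta^k-\zeta_0|\le r_0$ and $e$ is held at step $k$, then $V_e^k\ge c$ and*
$$\mathbb E_kD_e^k\ge\tfrac14|v_e^k|^p,\qquad\mathbb E_k(D_e^k)^2\le C|v_e^k|^p,\qquad\psi(v_e^{k+1})-\psi(v_e^k)\ge D_e^k-C(\Delta^k)^p.$$

**Proof** A held resource has $|v_e^k|<r_0$. Hence $z_e^k=\zeta_0+O(r_0)$, which gives $V_e^k\ge c$.

As a function of $L_e^{k+1}$, the first coordinate of $\tilde v_e^{k+1}$ has bounded second derivative. Its first derivative at $L_e^k$ is
$$-\frac{\beta(1+\beta\zeta^k)V_e^k}{2(1+\beta z_e^k)^2}=-\frac{\sigma\varepsilon}{\beta}+O(r_0).$$
By (3),
$$|\tilde v_e^{k+1}-A(\xi_e^k)v_e^k|\le Cr_0\big(1+(\xi_e^k)^2\big)|v_e^k|,$$
with $C$ independent of $r_0$. Since $D_e^k\ge F(v_e^k)-F(\tilde v_e^{k+1})$, the first inequality follows from (13) when $r_0$ is small. The second follows from $|D_e^k|\le C|\tilde v_e^{k+1}-v_e^k|^p$. The third follows from $|v_e^{k+1}-\tilde v_e^{k+1}|\le C\Delta^k$. ∎

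**Proof of (12)** Fix $r_0$ as in Lemma 10. Let $r\in(0,r_0)$ be a much smaller constant, specified in Step 4. Put $J=[\zeta_0-r,\zeta_0+r]$ and $n=m^{p'}$. Define the stopping times
$$\tau=\inf\{k:Y^k\le n\},\qquad\omega=\inf\{k\ge\tau:\ Y^k>n\log m\ \text{ or }\ |\zeta^k-\zeta_0|>r/2\}.$$
If $\tau=\infty$, then $|U|\ge\lim_kY^k\ge n$. We therefore restrict all expectations below to $\{\tau<\infty\}$. A statement holds w.h.p. if its failure on this event has probability $o(1)$.

*Step 1: With high probability, $Y^\tau\ge cn$ and $\omega=\infty$.* By Lemma 6(ii) and Chebyshev's inequality, there is $c_1>0$ with
$$\mathbb P_k(Y^{k+1}<c_1Y^k)\le C\,\mathbb E_k(Y^k-Y^{k+1})/(Y^k)^2.$$
After $Y^k$ first enters $(2^jn,2^{j+1}n]$, its total expected decrease is at most $2^{j+1}n$. Summing over the steps spent in this interval, and then over $j\ge0$, shows that such a drop from a level above $n$ has probability $O(1/n)$. Since $Y^1\ge3m/4>n$, the first claim follows.

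The supermartingale $Y^k$ exceeds $n\log m$ after $\tau$ with probability at most $1/\log m$. Lemma 6(iv) now gives the second claim.

*Step 2: Resources that avoid $J$ are learned quickly.* For integers $0\le i\le T$, let $\mathcal N_{e,i}$ be the event that $\omega>\tau+T$ and $z_e^k\notin J$ for all $\tau+i<k\le\tau+T$. At these steps $|w_e^k|\ge c$. By Lemma 6(v), on this event
$$\sum_{k=\tau+i}^{\tau+T-1}(\delta_e^k)^2\ge c(T-i-1).$$
By Lemma 6(iii), the process $(V_e^k)^{p/2}\exp\big(\frac p2\sum_{l<k}(\delta_e^l)^2\big)$ is a supermartingale. Hence, with constants $C$ and $\gamma>0$ independent of $T$,
$$\mathbb E_{\tau+i}\big[(V_e^{\tau+T})^{p/2};\ \mathcal N_{e,i}\big]\le C\exp(-\gamma(T-i)).\tag{14}$$
Set $T=\lceil2\gamma^{-1}\log m\rceil$. At any step $k$, at most $CY^k$ resources have $z_e^k\in J$, and $\mathbb EY^{\tau+i}\le n$. Splitting according to the last visit to $J$, if there is one, gives
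$$\mathbb E\Big[\sum_e(V_e^{\tau+T})^{p/2};\ \omega>\tau+T\Big]\le Cm\exp(-\gamma T)+Cn\sum_{i=0}^T\exp(-\gamma(T-i))\le Cn.\tag{15}$$

*Step 3: The total remaining disturbance is small.* Define
$$\Sigma=\sum_{\tau\le k<\omega}(\Delta^k)^p,\qquad H=\sum_{\tau\le k<\omega}\ \sum_{e\text{ held at }k}|v_e^k|^p.$$
We claim that
$$\mathbb E\Sigma=o(1),\qquad\mathbb EH\le Cn\log m.\tag{16}$$
By monotone convergence, it suffices to prove these bounds uniformly in $N$ for the sums truncated at $\omega'=\min(\omega,\tau+N)$. The truncated sums have finite expectations.

At each step in $[\tau,\omega)$, at most $Cn\log m$ resources are held. Lemma 10 gives
$$D_e^k\le\mathbf 1\{e\text{ held at }k\}\big(\psi(v_e^{k+1})+C(\Delta^k)^p\big)-\psi(v_e^k).$$
Sum over $e$ and $\tau\le k<\omega'$. After telescoping, a positive terminal term remains only for resources held at $\omega'-1$. Taking expectations yields
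$$\mathbb EH\le Cn\log m\,(1+\mathbb E\Sigma).\tag{17}$$

Next we bound $\Sigma$ in terms of $H$. By Lemma 6(i) and Jensen's inequality, the steps $\tau\le k\le\tau+T$ contribute at most $C(T+1)(n/m)^p=o(1)$ to $\mathbb E\Sigma$. For later steps, use
$$\mathbb E_k(\Delta^k)^p\le Cm^{-p}\sum_e|u_e^k|^p(V_e^k)^p.$$
The held resources contribute at most $Cm^{-p}\mathbb EH$ in total. A resource that is not held has $|v_e^k|\ge c$. By Lemma 6(v), its term in the sum is at most
$$C(V_e^k)^{p/2}\big((u_e^{k-1})^2+(u_e^k)^2\big).$$
Lemma 6(iii) gives both $\mathbb E_{k-1}(V_e^k)^{p/2}\le(V_e^{k-1})^{p/2}$ and, by telescoping,
$$\mathbb E_{\tau+T}\sum_{k\ge\tau+T}(V_e^k)^{p/2}(u_e^k)^2\le C(V_e^{\tau+T})^{p/2}.$$
These later steps enter $\Sigma$ only when $\omega>\tau+T$. So (15) applies, and
$$\mathbb E\Sigma\le o(1)+Cm^{-p}(n+\mathbb EH).\tag{18}$$
Since $m^{-p}n\log m\to0$, inequalities (17) and (18) imply (16).

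*Step 4: Many resources are held at the same time.* Call $e$ *misjudged* if $s_e^*(z_e^\tau-\zeta_0)\le0$. Under $\mathbb P_\tau$, these events are independent and have probabilities at least $(1-|z_e^\tau|)/2\ge V_e^\tau/4$. By Step 1 and Chebyshev's inequality, at least $cn$ resources are misjudged w.h.p.

Call $(e,k)$ a *contact* if the segment between $z_e^k$ and $z_e^{k+1}$ meets $J$. Suppose that $\omega>\tau+T$ and that $e$ has no contact with $\tau\le k<\tau+T$. Then $\mathcal N_{e,0}$ holds, and $z_e^{\tau+T}$ lies on the same side of $\zeta_0$ as $z_e^\tau$. Under $\mathbb P_{\tau+T}$, such a resource is misjudged with probability at most $CV_e^{\tau+T}$. By (14), the expected number of such misjudged resources is $O(1/m)$. Thus w.h.p. there are at least $cn$ contacts in $[\tau,\tau+T)$.

We next show that
$$\mathbb P_k\big((e,k)\text{ is a contact}\big)\le C\,\mathbb P_k(z_e^{k+1}\in J).\tag{19}$$
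Condition also on $s_e^*$, and write $[l,l']=\operatorname{artanh}J$. The case $\delta_e^k=0$ is trivial. Otherwise, $L_e^{k+1}$ is normal with standard deviation $|\delta_e^k|\le C$, and its mean is within $C|\delta_e^k|$ of $L_e^k$.

If $L_e^k\in[l,l']$, then the probability of remaining in this interval is at least $c$. If $L_e^k>l'$, the ratio of the landing probability to the contact probability is at least $1-\Phi(t-c)/\Phi(t)$ for some $t\le C$, where $\Phi$ is the normal distribution function. This is bounded below because $\Phi$ is log-concave. The case $L_e^k<l$ is symmetric, so (19) holds.

Let $\nu$ be the first $k\ge\tau$ with $\sum_e\mathbb P_k(z_e^{k+1}\in J)\ge n/T^2$. By (19), the expected number of contacts in $[\tau,\min(\nu,\tau+T))$ is at most $Cn/T=o(n)$. Hence $\nu<\tau+T$ w.h.p. By conditional independence and Chebyshev's inequality, w.h.p. at least $n/(2T^2)$ resources have $z_e^{\nu+1}\in J$.

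Choose an integer $B'\ge1$ with $(1-a)^{B'}\le r$, and put $\nu'=\nu+1+B'$. In every step, the events $|z_e^{k+1}-z_e^k|\le r/B'$ are conditionally independent and have probability at least $c$. Apply Chebyshev's inequality $B'$ times. With high probability, at least $cn/T^2$ resources satisfy $|z_e^k-\zeta_0|\le2r$ throughout $[\nu+1,\nu']$.

On $\{\omega=\infty\}$, equations (2) and (3) give $|v_e^{\nu'}|\le C_0r$ for these resources, where $C_0$ does not depend on $r$. We choose $r$ so small that this implies $\psi(v_e^{\nu'})\ge r_0^p/2$. Thus the set
$$W=\{e:\psi(v_e^{\nu'})\ge r_0^p/2\}$$
has at least $cn/T^2$ elements w.h.p.

*Step 5: Many resources stay held.* The set $W$ is known at the stopping time $\nu'$. Consider the martingale obtained by summing $D_e^k-\mathbb E_kD_e^k$ over $e\in W$ and $\nu'\le k<\omega$. By conditional independence, Lemma 10 and (16), its second moment is at most $Cn\log m$. By Doob's inequality, w.h.p. its absolute value never exceeds $n^{2/3}$.

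The function $\psi$ cannot decrease for a resource that is not held. Lemma 10, Step 1 and (16) therefore show that w.h.p., for all $k\ge\nu'$,
$$\sum_{e\in W}\psi(v_e^k)\ge|W|\big(r_0^p/2-C\Sigma\big)-n^{2/3}\ge|W|\,r_0^p/4.$$
Since $\psi\le r_0^p$, at least $|W|/4$ resources are held at every such step. Each of them has $V_e^k\ge c$. Hence
$$|U|\ge\lim_kY^k\ge c|W|\ge cn/T^2.$$
This proves (12) and completes the proof of Theorem 4. ∎

The vanishing loss in Theorem 4 depends on many resources sharing one demand constraint. To see this, take $\kappa>0$, fix a large $m$, and connect $N$ independent copies of the network in series. The dynamics runs independently in each copy, and each copy has a positive expected excess cost. By the law of large numbers, the relative excess cost tends to a positive constant as $N\to\infty$. Network size alone therefore cannot replace (A6), even for affine series-parallel networks.

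## References

G. C. Calafiore and M. C. Campi. The scenario approach to robust control design. *IEEE Transactions on Automatic Control*, 51(5):742–753, 2006.

J. M. Harrison, N. B. Keskin, and A. Zeevi. Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science*, 58(3):570–586, 2012.

T. Kaji, M. Kandori, and Y. Yamamoto. Persistent misperception with correctly specified models, Part I: General smooth policy. arXiv:2611.39026, 2026.

H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131:207–248, 1973.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

E. Macault, M. Scarsini, and T. Tomala. Social learning in nonatomic routing games. *Games and Economic Behavior*, 132:221–233, 2022.

A. McLennan. Price dispersion and incomplete learning in the long run. *Journal of Economic Dynamics and Control*, 7(3):331–347, 1984.

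L. Smith and P. Sørensen. Pathological outcomes of observational learning. *Econometrica*, 68(2):371–398, 2000.

K. A. Takeuchi, H. Chaté, F. Ginelli, A. Politi, and A. Torcini. Extensive and subextensive chaos in globally coupled dynamical systems. *Physical Review Letters*, 107:124101, 2011.

J. Teramae and Y. Kuramoto. Strong desynchronizing effects of weak noise in globally coupled systems. arXiv:nlin/0102006, 2001.

D. Velasco, J. M. López, and D. Pazó. Nonuniversal large-size asymptotics of the Lyapunov exponent in turbulent globally coupled maps. arXiv:2110.01949, 2021.

M. Wu, S. Amin, and A. E. Ozdaglar. Bayesian learning with adaptive load allocation strategies. In *Learning for Dynamics and Control*, 2020.

M. Wu, S. Amin, and A. E. Ozdaglar. Convergence and stability of coupled belief–strategy learning dynamics in continuous games. arXiv:2206.05637, 2022.
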